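# A Short Proof of the Restoring Field Matching Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Restoring Field Matching (RFM) trains a molecular energy by fitting its negative gradient to a field that points toward the data, while a penalty pulls its values on the data toward zero. Griesbacher, Bogensperger, Habring and Pock showed that this problem is well-posed and described its solution for small and large penalties, using five weak compactness arguments. We give a proof that needs none. Integrating along the training paths yields a Poincaré inequality centered at the data mean. Completing a square then produces the minimizer, and each limit follows from one comparison. The proof recovers the original conclusions under weaker assumptions and strengthens weak subsequential convergence to norm convergence of the whole family.

## 1 Introduction

Stable molecules sit at minima of a potential energy, which makes a scalar energy a natural object to learn from relaxed structures. The EBMol model of Griesbacher et al. [1] learns one by minimizing the RFM objective, the sum of a gradient matching term and an anchoring penalty of weight $\lambda$. The main theoretical result of [1], stated there as Propositions 3 and 4, is that this objective has a unique minimizer. As $\lambda\to\infty$ the minimizer vanishes on the data, and as $\lambda\to0$ its negative gradient approaches the best conservative approximation of the target.

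The difficulty is that the two terms see different distributions. Gradients are measured along interpolation paths, but values are measured only on the data. The proof in [1] links the two by contradiction and weak compactness. It then uses weak compactness again for existence and for each of three limit statements.

Here we use the paths themselves as the link. Each one passes through a data point, so the fundamental theorem of calculus compares the mean of a function on the data with its mean along the paths. What remains is a least-squares problem in a Hilbert space.

This note contributes the following:

- We replace the contradiction argument by a direct inequality with an explicit constant.
- We derive existence, uniqueness and both limits from a single quadratic identity, without weak topologies or lower semicontinuity.
- We obtain convergence of the energies in Sobolev norm at both extremes. In particular, the third limit statement of [1] needs no separate argument.

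## 2 Related work

**Energy-based models trained by regression.** The statements proved here are due to [1], which contains the only earlier proof we know of. Glaszner, Habring and Pock [2] study a related gradient-free loss with the same penalty and obtain well-posedness from an explicit lower bound on its quadratic part. Least-squares projection of a transport field onto gradients appears in [3, 4]. Poincaré inequalities provide coercivity for a related gradient-field problem in [5].

**Mean-difference estimates.** Bounding a difference of means by integrating a gradient along an interpolation is an established technique. See Chafaï and Malrieu [6, Section 4.6] and Menz and Schlichting [7, Section 4]. Usually one must then compare the time average of the interpolating measures with a reference measure. Our Lemma 1 applies this technique and observes that for RFM the two measures coincide.

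**Quadratic regularization.** Our Hilbert space steps are standard in Tikhonov regularization with unbounded operators [8] and in the theory of proximal maps [9]. We carry them out directly. The only tools assumed are the Riesz representation theorem and textbook facts about Sobolev functions: completeness, mollification and truncation [10, Chapter 7].

## 3 Method

### 3.1 Problem formulation

We use the setting of [1]. A state $\mathbf x=(\mathbf c,\mathbf p)$ consists of coordinates $\mathbf c\in\mathbb R^{N\times3}$ and atom-type probabilities $\mathbf p\in(\Delta^{K-1})^N$. Let $(\mathbf x_0,\mathbf x_1)$ be any coupling of a data sample and an aligned prior sample, and let $t\sim U[-1,1]$ be independent of this pair. For a smoothing function $b:[0,1]\to[0,1]$, the interpolant and target are

$$
\mathbf x_t=\bigl(\mathbf c_0+t(\mathbf c_1-\mathbf c_0),\ \mathbf p_0+|t|(\mathbf p_1-\mathbf p_0)\bigr),
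\qquad
\mathbf u=b(|t|)\bigl(\operatorname{sign}(t)(\mathbf c_0-\mathbf c_1),\ \mathbf p_0-\mathbf p_1\bigr).
$$

The objective analyzed in [1, Appendix A] is

$$
\mathcal L_\lambda(E)=\mathbb E\,|\nabla E(\mathbf x_t)+\mathbf u|^2+\lambda\,\mathbb E\bigl[E(\mathbf x_0)^2\bigr].
$$

### 3.2 Analysis

We first state the results informally. Appendix A contains the precise statements and full proofs.

**Proposition 1 (Existence of solutions, informal).** *For each $\lambda\ge0$ there is an energy $E_\lambda$ with mean zero on the data such that*

$$
\mathcal L_\lambda(f)=\mathcal L_\lambda(E_\lambda)+\mathbb E\,|\nabla(f-E_\lambda)(\mathbf x_t)|^2+\lambda\,\mathbb E\bigl[(f-E_\lambda)(\mathbf x_0)^2\bigr].
$$

*It is the unique minimizer, up to an additive constant when $\lambda=0$.*

The exception at $\lambda=0$ is unavoidable, because $\mathcal L_0$ depends only on the gradient.

**Proposition 2 (Limits of the regularization parameter, informal).** *As $\lambda\to\infty$, the energies $E_\lambda$ converge to an energy that vanishes on the data. As $\lambda\to0$, they converge to $E_0$, whose negative gradient is the projection of the target onto the conservative fields.*

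The identity in Proposition 1 turns differences of losses into distances. For large $\lambda$ we compare two minimizers with each other. For small $\lambda$ we compare $E_\lambda$ with a truncation of $E_0$.

## 4 Conclusion and limitations

**Contributions.** The RFM guarantees follow from one inequality and one completed square. The argument also settles an integrability point. For small $\lambda$, the proof in [1] treats every Sobolev competitor as having finite penalty, although the ratio of the data density to the interpolant density is assumed to be only locally bounded. Our proof allows the penalty to be infinite.

**Limitations.** Like [1], we minimize over a function space, assume a Poincaré inequality, and require the data to have a density. We do not prove that data points are local minima of the energy, a property that [1] supports empirically.

## References

[1] C. Griesbacher, L. Bogensperger, A. Habring and T. Pock. Generating physically consistent molecules with energy-based models. arXiv:2605.18381, 2026.

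[2] L. Glaszner, A. Habring and T. Pock. EMMA: Energy matching on manifolds through ambient perturbations. arXiv:2612.17680, 2026.

[3] Q. Liu. Rectified flow: A marginal preserving approach to optimal transport. arXiv:2209.14577, 2022.

[4] D. Barco, M. Balcerak, S. Shit, C. Prabhakar, P. Denzel, B. Menze and F.-P. Schilling. Projected energy matching for generative 3D priors. arXiv:2607.07749, 2026.

[5] T. Blickhan, J. Berman, A. Stuart and B. Peherstorfer. DICE: Discrete inverse continuity equation for learning population dynamics. arXiv:2507.05107, 2025.

[6] D. Chafaï and F. Malrieu. On fine properties of mixtures with respect to concentration of measure and Sobolev type inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 46, 2010. arXiv:0805.0987.

[7] G. Menz and A. Schlichting. Poincaré and logarithmic Sobolev inequalities by decomposition of the energy landscape. *Ann. Probab.* 42, 2014. arXiv:1202.1510.

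[8] V. A. Morozov. *Methods for Solving Incorrectly Posed Problems.* Springer, 1984.

[9] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* 2nd ed., Springer, 2017.

[10] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order.* 2nd ed., Springer, 1983.

## A Proofs

Let $\Omega$ be the relative interior of the state space, viewed as an open convex subset of $\mathbb R^d$. Let $p_0$ be the law of $\mathbf x_0$, and let $p_x$ be the law of $\mathbf x_t$ with $t$ random. We write $\|\cdot\|$ and $\|\cdot\|_0$ for the norms of $L^2(p_x)$ and $L^2(p_0)$, and set $\bar f=\mathbb E f(\mathbf x_t)$.

The solution space $\mathcal W$ consists of the weakly differentiable functions on $\Omega$ with $\|f\|^2+\|\nabla f\|^2<\infty$. Put

$$
Q_\lambda(f)=\|\nabla f\|^2+\lambda\|f\|_0^2,\qquad M=\mathbb E|\mathbf u|^2,\qquad D^2=\mathbb E|\mathbf x_1-\mathbf x_0|^2 .
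$$

Both $Q_\lambda$ and $\mathcal L_\lambda$ may take the value $+\infty$, and we use the convention $0\cdot\infty=0$.

**Assumption 1.**

1. The law $p_x$ has a continuous, strictly positive density on $\Omega$, and for some $C>0$,
$$
\|f-\bar f\|\le C\|\nabla f\|\qquad\text{for all }f\in\mathcal W. \tag{PI}
$$
2. We have $p_0\ll p_x$ and $M<\infty$.

**Remark 1.** The condition $M<\infty$ is used throughout the proofs of [1], and without it the objective is identically infinite. The other conditions are part of [1, Assumption 1].

Since $p_x$ is locally bounded above and away from zero, $\mathcal W$ is a Hilbert space. Independence of $t$ gives $M=D^2\int_0^1b^2$, so $D<\infty$ unless $b=0$ a.e. In that degenerate case $\mathbf u=0$, and Propositions 3 and 4 hold with $E_\lambda=0$. We therefore take $D<\infty$.

We begin by moving the centering in (PI) to the data.

**Lemma 1.** *Under Assumption 1, every $f\in\mathcal W$ is $p_0$-integrable, and*

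$$
\|f-\mathbb Ef(\mathbf x_0)\|\le(C+2D)\,\|\nabla f\|.
$$

*In particular, $f\mapsto\mathbb Ef(\mathbf x_0)$ is continuous on $\mathcal W$, and on its kernel $\|\nabla f\|$ is equivalent to the norm of $\mathcal W$.*

*Proof.* Fix a compact convex set $\omega\subset\Omega$. Between times $0$ and $t$, the interpolant traverses the segment $[\mathbf x_0,\mathbf x_t]$ at speed $|\mathbf x_1-\mathbf x_0|$. For $f$ smooth near $\omega$, the fundamental theorem of calculus and Cauchy–Schwarz give

$$
\mathbb E\bigl[\mathbf 1_{\{\mathbf x_0,\mathbf x_t\in\omega\}}|f(\mathbf x_t)-f(\mathbf x_0)|\bigr]
\le\mathbb E\Bigl[|\mathbf x_1-\mathbf x_0|\int_{-1}^1(\mathbf 1_\omega|\nabla f|)(\mathbf x_s)\,\mathrm ds\Bigr]
\le2D\,\|\mathbf 1_\omega\nabla f\|.
$$

For general $f\in\mathcal W$, the mollifications of $f$ converge a.e. on $\omega$, and their gradients converge in $L^2(\omega)$. Both laws are absolutely continuous and $p_x$ is bounded on $\omega$, so Fatou's lemma extends the inequality between the outer terms to $f$.

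Letting $\omega\uparrow\Omega$ yields $\mathbb E|f(\mathbf x_t)-f(\mathbf x_0)|\le2D\|\nabla f\|$. Thus $f(\mathbf x_0)$ is integrable and $|\bar f-\mathbb Ef(\mathbf x_0)|\le2D\|\nabla f\|$. Adding (PI) proves the claim. $\square$

Existence now amounts to completing a square.

**Proposition 3 (Existence of solutions).** *Under Assumption 1, for every $\lambda\ge0$ there is $E_\lambda\in\mathcal W$ with $\mathbb E E_\lambda(\mathbf x_0)=0$ and $m(\lambda):=\mathcal L_\lambda(E_\lambda)\le M$ such that*

$$
\mathcal L_\lambda(f)=m(\lambda)+Q_\lambda(f-E_\lambda)\qquad\text{for all }f\in\mathcal W. \tag{1}
$$

*For $\lambda>0$, $E_\lambda$ is the unique minimizer of $\mathcal L_\lambda$ on $\mathcal W$. The minimizers of $\mathcal L_0$ are the functions $E_0+c$ with $c\in\mathbb R$.*

*Proof.* Equip

$$
H_\lambda=\{f\in\mathcal W:\ \mathbb Ef(\mathbf x_0)=0,\ Q_\lambda(f)<\infty\}
$$

with the inner product $\langle\cdot,\cdot\rangle_\lambda$ whose quadratic form is $Q_\lambda$. By Lemma 1, a Cauchy sequence in $H_\lambda$ converges in $\mathcal W$ to a function with data mean zero. If $\lambda>0$, it also converges in $L^2(p_0)$, and the limits agree because a subsequence converges a.e. Hence $H_\lambda$ is a Hilbert space.

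The functional $f\mapsto-\mathbb E[\mathbf u\cdot\nabla f(\mathbf x_t)]$ has norm at most $\sqrt M$ on $H_\lambda$. Let $E_\lambda$ be its Riesz representative. For $f\in H_\lambda$,

$$
\mathcal L_\lambda(f)=M-2\langle E_\lambda,f\rangle_\lambda+Q_\lambda(f)
=\bigl(M-Q_\lambda(E_\lambda)\bigr)+Q_\lambda(f-E_\lambda).
$$

This gives $m(\lambda)\le M$ and proves (1) on $H_\lambda$. Adding a constant $c$ to $f\in H_\lambda$ increases both sides of (1) by $\lambda c^2$. For every remaining $f\in\mathcal W$, both sides are infinite.

Finally, $Q_\lambda(g)=0$ forces $g$ to be constant by (PI), and this constant is zero if $\lambda>0$. $\square$

Both limits can be read off from (1). Write $\mathbf w(\mathbf x)=-\mathbb E[\mathbf u\mid\mathbf x_t=\mathbf x]$.

**Proposition 4 (Limits of the regularization parameter).** *Under Assumption 1, the following hold.*

*(i) We have $\|E_\lambda\|_0^2\le M/\lambda$ for $\lambda>0$. As $\lambda\to\infty$, $E_\lambda$ converges in $\mathcal W$ to a function $E_\infty$ that vanishes $p_0$-a.e.*

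*(ii) As $\lambda\to0$, $E_\lambda$ converges in $\mathcal W$ to the minimizer $E_0$ of $\mathcal L_0$. The field $\nabla E_0$ is the orthogonal projection of $\mathbf w$ onto $\{\nabla f:f\in\mathcal W\}$ in $L^2(p_x)$. In particular, if $\mathbf w=\nabla F$ for some $F\in\mathcal W$, then $\nabla E_0=\mathbf w$ holds $p_x$-a.e.*

*(iii) If such an $F$ exists and $\mathbf u$ is a function of $\mathbf x_t$ alone, then $\nabla E_0=-\mathbf u$ holds $p_x$-a.e.*

*Proof.* All the $E_\lambda$ have data mean zero. By Lemma 1, convergence of their gradients therefore implies convergence in $\mathcal W$.

(i) The first bound follows from $\lambda\|E_\lambda\|_0^2\le m(\lambda)\le M$. For $\kappa\ge\lambda$, identity (1) and $\mathcal L_\lambda\le\mathcal L_\kappa$ give

$$
\|\nabla(E_\kappa-E_\lambda)\|^2\le\mathcal L_\lambda(E_\kappa)-m(\lambda)\le m(\kappa)-m(\lambda).
$$

So $m$ is nondecreasing. Since it is bounded, the right side tends to zero as $\kappa,\lambda\to\infty$. Thus $E_\lambda$ is Cauchy and has a limit $E_\infty\in\mathcal W$. Along a suitable sequence, $E_\lambda\to E_\infty$ holds $p_x$-a.e. and $E_\lambda\to0$ holds $p_0$-a.e. As $p_0\ll p_x$, the limit vanishes $p_0$-a.e.

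(ii) The truncation $T_R=\max(-R,\min(E_0,R))$ lies in $\mathcal W$ and has gradient $\mathbf 1_{\{|E_0|<R\}}\nabla E_0$. By minimality,

$$
\mathcal L_0(E_\lambda)\le\mathcal L_\lambda(E_\lambda)\le\mathcal L_\lambda(T_R)\le\mathcal L_0(T_R)+\lambda R^2.
$$

Applying (1) for $\mathcal L_0$ at both ends gives

$$
\|\nabla(E_\lambda-E_0)\|^2\le\|\mathbf 1_{\{|E_0|\ge R\}}\nabla E_0\|^2+\lambda R^2.
$$

With $R=\lambda^{-1/4}$, the right side tends to zero as $\lambda\to0$ by dominated convergence.

Conditioning on $\mathbf x_t$ shows that $\mathcal L_0(f)=\|\nabla f-\mathbf w\|^2+M-\|\mathbf w\|^2$. Since $E_0$ minimizes $\mathcal L_0$, its gradient is the stated projection.

(iii) In this case $\mathbf w=-\mathbf u$. $\square$

**Remark 2.** A norm limit is the unique weak accumulation point, so Proposition 4 contains all three parts of [1, Proposition 4]. (In part (iii), the target is denoted there by $v$.) Convergence in $L^2$ also gives the almost everywhere convergent subsequences asserted in [1, Proposition 2].

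**Remark 3.** The proof in [1] makes no use of the form of the interpolant. Although it is not needed for RFM, our argument also adapts to an arbitrary joint law of $(\mathbf x_0,\mathbf x_t,\mathbf u)$ satisfying Assumption 1. Let $\rho=\min(p_0,p_x)$ and $a=(\int\rho)^{1/2}>0$. The triangle inequality in $L^2(\rho)$ and (PI) give $a|\bar f|\le\|f\|_0+C\|\nabla f\|$, and hence

$$
\|f\|\le a^{-1}\|f\|_0+C(1+a^{-1})\|\nabla f\|.
$$

Use this in place of Lemma 1, with $H_\lambda=\mathcal W\cap L^2(p_0)$ for $\lambda>0$ and $H_0=\{f\in\mathcal W:\bar f=0\}$. The same proofs give (1), uniqueness, part (i), and convergence and identification of the gradients in (ii) and (iii). If moreover $F\in L^2(p_0)$, as the proof of (iii) in [1] tacitly assumes, then $\mathcal L_\lambda(E_\lambda)\le\mathcal L_\lambda(F)$ yields $\|E_\lambda\|_0\le\|F\|_0$. The energies are then bounded in $\mathcal W$ and have the weak accumulation point asserted there.
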